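# Slow Rates Are Exponentially Rare in Over-specified Gaussian-gated Mixture of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known rates for maximum likelihood estimation in over-specified Gaussian-gated mixtures of experts are governed by systems of polynomial equations. They degrade to $n^{-1/(4m)}$ when $m$ fitted experts share one true expert. We show that in high dimension these rates describe only a rare event. Consider $d$ covariates, $k$ fitted experts, unrestricted covariances and weights bounded below. Once $d$ exceeds a polynomial in $k$ and a dimension-free condition number, the parameter error has exact order $n^{-1/4}$ with limiting probability at least $1-\exp(-d^2/(200k))$. The speed $d^2$ is optimal, and with one redundant expert the probability of a slower rate is $(2/e)^{d^2/4+o(d^2)}$. In every dimension the worst rate does occur with positive probability, which refutes a published $n^{-1/4}$ bound for the expert slopes. The proof compares the Gaussian widths of the fast and slow parts of the tangent cone, without solving the polynomial systems.

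## 1 INTRODUCTION

A mixture of experts [2] combines simple regressions through weights that depend on the covariates. In the Gaussian-gated version (GMoE) [3], these weights come from a Gaussian mixture model for the covariates. The number of experts is rarely known, so one usually fits too many, and the basic statistical question is what this costs. Nguyen, Nguyen, Nguyen and Ho [1] gave error bounds for the maximum likelihood estimator (MLE) that worsen with each redundant expert, and advised against over-fitting on that basis. An upper bound, however, does not say how often the estimator is that slow. This paper answers that question in high dimension.

**Related literature.** Over-specified mixtures with strongly identifiable kernels have the rate $n^{-1/4}$ [4], and Le et al. [9] recently found the limit law of the MLE in that case. Gaussian kernels with unknown covariance are not strongly identifiable. For them, Ho and Nguyen [5] tied the rate to a polynomial system, and Manole and Ho [6] refined the bounds using Voronoi cells. The paper [1] carried this approach over to the GMoE.

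Zhang and Zhang [7] then showed that these systems have order $2m$ for $m$ merging components. They deduced the upper bound $(\log n/n)^{1/(4m)}$ for Gaussian mixtures and a local minimax bound with the same exponent. They also noted gaps in the statistical arguments of [1].

Two works are closest to ours. For one redundant component, Kasahara and Shimotsu [8] expressed the limiting likelihood ratio as a maximum over two explicit cones. Our results determine which cone wins in high dimension, and cover any number of redundant components. Dwivedi et al. [10] proved that EM for a symmetric two-component fit with a shared isotropic covariance improves from $n^{-1/8}$ to $n^{-1/4}$ in dimension at least two. That gain comes from the shared scale, and they expected slow rates to persist for free covariances.

**GMoE setting.** Let $X\in\mathbb R^d$ with $d\ge1$, and $Y\in\mathbb R$. A mixing measure $G=\sum_i\pi_i\delta_{\theta_i}$ with atoms $\theta=(c,\Gamma,a,b,\nu)$ defines the density
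$$p_G(x,y)=\sum_i\pi_iF(x,y|\theta_i),\qquad F(x,y|\theta)=\mathcal N(x|c,\Gamma)\,\mathcal N(y|a^\top x+b,\nu).$$
We observe $n$ independent draws from $p_0=p_{G_0}$, without truncating the covariates. The true measure $G_0=\sum_{j\le k_0}\pi_j^0\delta_{\theta_j^0}$ has distinct atoms in the interior of a compact parameter set $\Theta$. Its smallest weight is $\pi_{\min}>0$.

The map $\theta\mapsto F(\cdot|\theta)$ is a diffeomorphism onto the nondegenerate Gaussian laws on $\mathbb R^{d+1}$. Our results therefore also apply to ordinary multivariate location-scale Gaussian mixtures.

**Maximum likelihood estimation.** Fix $k>k_0$. Let $\mathcal O_{k,\beta}(\Theta)$ be the set of mixing measures on $\Theta$ with at most $k$ atoms, each of weight at least $\beta$. This is the class used in the proofs of [1]. We study any measurable choice
$$\widehat G_n\in\operatorname*{arg\,max}_{G\in\mathcal O_{k,\beta}(\Theta)}\ell_n(G),\qquad \ell_n(G)=\sum_{i=1}^n\log\frac{p_G}{p_0}(X_i,Y_i).$$
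We assume $0<\beta\le\beta_k\pi_{\min}$ for a small constant $\beta_k$ depending only on $k$, so that true atoms can be split. The value $\beta_k=1/(2k)$ suffices for Theorems 1 and 2. The loss is the largest error of any fitted atom,
$$\mathcal E(G)=\max_i\min_j\|\theta_i-\theta_j^0\|.$$

**Theoretical challenges.** An inequality between a density distance and a parameter loss must hold for the worst configuration of atoms. It cannot reveal which configuration the data select. That choice is a random optimization over a nonconvex tangent cone, whose branches come from the solutions of the polynomial systems. We must bound all slow branches at once, to relative accuracy better than $1/k$, in a geometry distorted by the overlap of the true experts.

**Overall contributions.** We show that the convergence exponent of the MLE is random, and we determine its typical value in high dimension (Table 1).

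**1. Typical behavior.** All parameters converge at least at the rate $n^{-1/4}$, as in a strongly identifiable model. The exponent does not depend on the number of redundant experts.

**2. Exceptional behavior.** Slower rates have limiting probability $\exp(-\Theta(d^2))$. They never disappear, and they become certain when $k$ is large compared with $k_0d^2$.

| Regime | Event | Limiting probability |
|---|---|---|
| $d$ large | error of order $n^{-1/4}$ | $\ge1-e^{-d^2/(200k)}$ |
| $d$ large | error of order $n^{-1/8}$ or larger | $\ge(2/e)^{d^2/4+o(d^2)}$, sharp if $k=k_0+1$ |
| any $d$ | gate error $n^{-1/(4m)}$ and slope error $n^{-1/(2m)}$ | $>0$ |
| $k\ge k_0\binom{d+3}2+2$ | error $O(n^{-1/4})$ | $0$ |

*Table 1: Behavior of the MLE as $n\to\infty$, with $m=k-k_0+1$.*

**Practical implication.** With many covariates and moderately many experts, further redundant experts do not change the exponent that one should expect from the MLE. They do affect model selection. To leading order, each raises $2\ell_n$ by twice its number of parameters, which is exactly the AIC penalty.

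**Paper organization.** Section 2 reduces the problem to a Gaussian one. Section 3 states the theorems and sketches the argument, and Section 4 concludes. Appendices A and B contain the proofs.

**Notation.** Put $D=d+1$, $N=D(D+1)/2$ and $r=k-k_0$. The orthogonal projection onto a subspace $L$ is $\Pi_L$. The truncation of a power series at total degree $s$ is $[\,\cdot\,]_s$. Cones contain $0$ and need not be convex. Throughout, $M_n$ is an arbitrary sequence tending to infinity.

## 2 PRELIMINARIES

Give the polynomials in $t\in\mathbb R^D$ the inner product for which the monomials are orthogonal and $\|t^\alpha\|^2=\alpha!$. The linear map $\mathsf H$ that sends $t^\alpha$ to the Hermite polynomial $\mathrm{He}_\alpha$ is then an isometry into $L^2$ of the standard Gaussian law.

Let $\phi_j=F(\cdot|\theta_j^0)$. Let $\xi_j=\xi_j(x,y)$ be the observation, centered at the mean of $\phi_j$ and whitened by the lower triangular Cholesky factor of its covariance. Define
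$$\Phi_jP=\frac{\phi_j}{p_0}\,(\mathsf HP)(\xi_j),\qquad\Phi(P_1,\dots,P_{k_0})=\sum_j\Phi_jP_j .$$
Let $\mathcal H\subset L^2(p_0)$ be the image under $\Phi$ of the tuples of degree at most $2k$. Let $\kappa\ge1$ be the smallest number with $\|P\|\le\kappa\|\Phi P\|$ for all such tuples. Finally, let $\varrho_{jj'}=\int\sqrt{\phi_j\phi_{j'}}$.

**Proposition 1 (Dimension-free conditioning).** *If $\varrho_{jj'}\le\bar\varrho<1$ for all $j\ne j'$, then $\kappa$ is bounded by a constant depending only on $k$ and $\bar\varrho$. If $\bar\varrho\le e^{-8k}$ or $k_0=1$, then $\kappa\le2$.*

The proof is in Appendix B.1. In particular, $\Phi$ is always injective.

**Voronoi cells.** As in [1, 6], let $\mathcal A_j$ index the atoms of $G$ nearest to $\theta_j^0$. For $i\in\mathcal A_j$, let $\mathcal N(\mu_i,I+S_i)$ be the law of $\xi_j$ under $F(\cdot|\theta_i)$. Put
$$q_i(t)=\mu_i^\top t+\tfrac12t^\top S_it,\qquad P_j(G)=\Big[\sum_{i\in\mathcal A_j}\pi_ie^{q_i}\Big]_{2k}-\pi_j^0,\qquad v(G)=\sum_j\Phi_jP_j(G).$$
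Also put $\rho_j(G)=\max_{i\in\mathcal A_j}\max(\|\mu_i\|,\|S_i\|^{1/2})$. Near $G_0$, the loss $\mathcal E(G)$ is comparable to $\max_i(\|\mu_i\|+\|S_i\|)$. We use the following known result.

**Lemma 1 ([7, Theorem 2.2]; the case $m=1$ is immediate).** *Let $w_i>0$ and $u_i,s_i\in\mathbb R$. If $\sum_{i\le m}w_i(e^{u_it+s_it^2}-1)=O(t^{2m+1})$ as $t\to0$, then all $u_i$ and $s_i$ vanish.*

**Tangent cones.** A *tangent sequence with limit $v$* consists of $G_n\to G_0$ in $\mathcal O_{k,\beta}(\Theta)$ and $\epsilon_n\downarrow0$ with $v(G_n)/\epsilon_n\to v$. Let $\mathcal T$ be the cone of all limits. Let $\mathcal T^a\subset\mathcal T$ be the cone of *attainable* limits, those reached along a whole path $(G_\epsilon)$ as $\epsilon\downarrow0$. For a cone $\mathcal C$ and $z\in\mathcal H$, put
$$w_z(\mathcal C)=\sup\{\langle z,v\rangle:v\in\mathcal C,\ \|v\|\le1\}.$$
Then $w_z(\mathcal C)^2=\sup_{v\in\mathcal C}(2\langle z,v\rangle-\|v\|^2)$. Let $Z$ be a standard Gaussian vector in $\mathcal H$.

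**Proposition 2 (Gaussian reduction).**

*(a) As $G\to G_0$, $\rho_j(G)^{2|\mathcal A_j|}=O(\|P_j(G)\|)$. Moreover $\widehat G_n\to G_0$ in probability and $\|v(\widehat G_n)\|=O_P(n^{-1/2})$.*

*(b) Let $\mathcal B_n\subset\mathcal O_{k,\beta}(\Theta)$ be Borel sets. Let $\mathcal C$ be a cone containing the limit of every tangent (sub)sequence $(G_n,n^{-1/2})$ with $G_n\in\mathcal B_n$. Then*
$$\limsup_n\mathbb P(\widehat G_n\in\mathcal B_n)\le\mathbb P\big(w_Z(\mathcal C)\ge w_Z(\mathcal T^a)\big).$$

*(c) The sequence $2\ell_n(\widehat G_n)$ is tight. Each of its weak limit points can be coupled with $Z$ so as to lie between $w_Z(\mathcal T^a)^2$ and $w_Z(\mathcal T)^2$.*

This is a version of Chernoff's reduction [11]; see also [8, 9]. The proof is in Appendix B.2.

## 3 PARAMETER ESTIMATION RATES

Below, $C$ and $c$ are positive absolute constants. Theorems 1 and 2 assume that
$$d\ge(k\kappa/\pi_{\min})^C.\tag{1}$$
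By Proposition 1, any fixed positive Hellinger separation of the true experts bounds the right side independently of $d$. For well separated experts with comparable weights, (1) asks only that $d$ exceed a fixed power of $k$.

### 3.1 Typical Behavior

**Theorem 1.** *Under (1),*
$$\liminf_{n\to\infty}\mathbb P\Big(M_n^{-1}n^{-1/4}\le\mathcal E(\widehat G_n)\le M_nn^{-1/4}\Big)\ge1-\exp\Big(-\frac{d^2}{200k}\Big).$$
*Moreover,*
$$\liminf_{n\to\infty}\mathbb P\Big(\big|2\ell_n(\widehat G_n)-(2k-k_0)d^2/2\big|\le d^{2-c}\Big)\ge1-2e^{-d}.$$

The proof is in Appendix A.1. The first bound covers gate locations, gate covariances, slopes, intercepts and noise variances simultaneously. For example, with four redundant experts the worst-case rate is $n^{-1/20}$, while the typical rate is $n^{-1/4}$. Atoms that are alone in their cells converge at rate $n^{-1/2}$, by Proposition 2(a).

The local minimax bound of [7] concerns true measures that move with $n$, so it does not conflict with Theorem 1.

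### 3.2 Exceptional Behavior

The next theorem shows that the speed $d^2$ cannot be improved.

**Theorem 2.** *Under (1),*
$$\liminf_{n\to\infty}\mathbb P\big(\mathcal E(\widehat G_n)\ge M_n^{-1}n^{-1/8}\big)\ge(2/e)^{d^2/4+d^{2-c}}.$$
*If also $k=k_0+1$, then*
$$\limsup_{n\to\infty}\mathbb P\big(\mathcal E(\widehat G_n)>M_nn^{-1/4}\big)\le(2/e)^{d^2/4-d^{2-c}}.$$

The proof is in Appendix A.2. The leading constant does not depend on the true model. Our last theorem needs no lower bound on the dimension.

**Theorem 3.** *Let $d\ge1$ and $m=k-k_0+1$.*

*(a) There is $p_*>0$, not depending on $(M_n)$, such that*
$$\liminf_{n\to\infty}\mathbb P\Big(\max_{i\in\mathcal A_1}\|\widehat c_i-c_1^0\|\ge\frac{n^{-1/(4m)}}{M_n},\ \ \max_{i\in\mathcal A_1}\|\widehat a_i-a_1^0\|\ge\frac{n^{-1/(2m)}}{M_n}\Big)\ge p_*.$$

*(b) If $k\ge k_0\binom{d+3}2+2$, then $n^{1/4}\mathcal E(\widehat G_n)\to\infty$ in probability.*

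The proof is in Appendix A.3. The exponents in (a) match the upper bounds implied by Proposition 2(a). Part (b) shows that the threshold on $d$ in Theorem 1 must grow polynomially with $k$.

Theorem 1 of [1] asserts that, when all $c_j^0\ne0$, the slopes are within $O((\log n/n)^{1/4})$ of the truth with probability tending to one. Part (a) shows that this fails for $k\ge k_0+2$. The reason is the identity
$$\partial_aF=\Gamma\,\partial_c\partial_bF+c\,\partial_bF,$$
which makes gates and experts interact at every gate location, and not only at $c=0$.

### 3.3 Proof Sketch

Suppose that one true expert is split in two. Let $Q$ be the quadratic form of the difference between the two covariance matrices. It has $N\approx d^2/2$ free entries, and the other parameters of the split number only $O(d)$.

**Fast splits.** If the locations differ by $O(n^{-1/4})$, then $Q$ can have size $n^{-1/4}$ and enters the likelihood through $Q^2$. Optimizing over $Q$ amounts to finding the top eigenvalue of an $N\times N$ Wigner matrix. This adds about $2N$ to $2\ell_n$.

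**Slow splits.** If the locations differ by much more, the third moments force $Q$ to be $o(n^{-1/4})$, apart from a low-rank part. Then $Q$ enters linearly and adds only a $\chi^2_N$ variable. So the slow split wins with probability about $\mathbb P(\chi^2_N>2N)\approx(2/e)^{N/2}$.

**General case.** Up to parameters of negligible entropy, every tangent vector is built from $k$ quadratic forms, of which at most $r$ are squared. A slow sequence loses at least one square. A family with $p$ squares has Gaussian width at most about $\sqrt{(k+p)N}$, and the fast splits attain $\sqrt{(k+r)N}$.

Several ingredients have earlier sources. Fukumizu [12] used random matrix eigenvalues to measure over-fitting in linear networks. Comparing a quadratic Gaussian process with a linear one is standard for Wigner matrices [13]. We handle overlapping experts by an energy-decrement argument in the spirit of [14], combined with the near-normality of quadratic forms of small operator norm [15].

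## 4 CONCLUSION

For the over-specified GMoE with weights bounded below, the polynomial systems give the worst exponent that the MLE attains. In high dimension, all exponents slower than $1/4$ together have probability $\exp(-\Theta(d^2))$.

Our statements concern the global maximizer and let $n\to\infty$ with the model fixed. They do not address finite samples or the iterates of EM. We have not optimized the constant $C$ in (1), so the location of the transition between Theorems 1 and 3(b) remains open. We conjecture that the constant in Theorem 2 is sharp for every fixed $k$.

## References

[1] H. Nguyen, T. Nguyen, K. Nguyen, N. Ho. Towards convergence rates for parameter estimation in Gaussian-gated mixture of experts. *AISTATS*, 2024. arXiv:2305.07572.

[2] R. Jacobs, M. Jordan, S. Nowlan, G. Hinton. Adaptive mixtures of local experts. *Neural Computation*, 1991.

[3] L. Xu, M. Jordan, G. Hinton. An alternative model for mixtures of experts. *NIPS 7*, 1995.

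[4] J. Chen. Optimal rate of convergence for finite mixture models. *Ann. Statist.*, 1995.

[5] N. Ho, X. Nguyen. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.*, 2016.

[6] T. Manole, N. Ho. Refined convergence rates for maximum likelihood estimation under finite mixture models. *ICML*, 2022.

[7] Y. Zhang, Q. Zhang. Solving the Ho–Nguyen conjecture for Gaussian mixtures: applications to mixtures of experts. arXiv:2610.27265, 2026.

[8] H. Kasahara, K. Shimotsu. Testing the order of multivariate normal mixture models. arXiv:1902.02920, 2019.

[9] D. Le, T. Pham, A. Rinaldo, N. Ho. Weak limits of parameter estimation in strongly identifiable mixture models. arXiv:2610.25857, 2026.

[10] R. Dwivedi, N. Ho, K. Khamaru, M. Wainwright, M. Jordan, B. Yu. Sharp analysis of expectation-maximization for weakly identifiable models. *AISTATS*, 2020.

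[11] H. Chernoff. On the distribution of the likelihood ratio. *Ann. Math. Statist.*, 1954.

[12] K. Fukumizu. Generalization error of linear neural networks in unidentifiable cases. *ALT*, 1999.

[13] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.

[14] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[15] D. Nualart, G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.*, 2005.

[16] S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[18] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

[19] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

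[20] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

[21] I. Dumitriu, A. Edelman. Matrix models for beta ensembles. *J. Math. Phys.*, 2002.

[22] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

## A PROOF OF MAIN RESULTS

**Polynomials.** Let $\mathcal Q$ be the $N$-dimensional space of quadratic forms $Q=t^\top St$ with $S$ symmetric, so that $\|Q\|^2=2\|S\|_F^2$. Let $L_0=\Phi(\mathcal Q^{k_0})$, which has dimension $k_0N$. We use these standard facts [16].

- **(F1)** The inner product is rotation invariant and multiplicative over orthogonal groups of variables. For an orthogonal projection $\Pi$, the map $f\mapsto f(\Pi t)$ is an orthogonal projection. Multiplication by $Q$ is adjoint to $Q(\partial)$.
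- **(F2)** For forms $f,g$ of degrees $a,b$, we have $\|fg\|^2\le\binom{a+b}a\|f\|^2\|g\|^2$. Also $|f(t)|\le\|f\|$ for unit vectors $t$.
- **(F3)** For $q\ge2$, $\|\mathsf HP\|_{L^q}\le(q-1)^{\deg P/2}\|P\|$ (hypercontractivity).

For any $s\le k$ quadratic forms,
$$\sum_{l\le s}\|Q_l\|^2\le5k^2\Big\|\sum_{l\le s}Q_l^2\Big\|.\tag{2}$$
To see this, let $A=\|\sum_l Q_l^2\|$ and $B=\sum_l\|Q_l\|^2$. By (F2), $\|S_l\|_{\rm op}^2\le A$. By (F1), $\langle Q^2,Q'^2\rangle=2\langle Q,Q'\rangle^2+16\operatorname{tr}(SS'SS')$. Hence $A^2\ge2B^2/k-8kAB$, which gives (2).

**Gaussian processes.** Besides Gaussian concentration and Sudakov's minoration [17], we use two facts about centered Gaussian processes.

- **(G1)** If all variances are at most $\sigma^2$, the expected supremum over a union of $s$ sets exceeds the largest expected supremum over one of them by at most $\sigma\sqrt{2\log s}$.
- **(G2)** If $\mathbb E(X_y-X_{y'})^2\le\mathbb E(Y_y-Y_{y'})^2+\tau$ on a finite set $T$, then $\mathbb E\max X\le\mathbb E\max Y+\sqrt{\tau\log|T|}$.

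The first follows from concentration. The second is the Sudakov–Fernique inequality, after adding independent $\mathcal N(0,\tau/2)$ variables to $Y$.

**Attainable directions.** Moving the true atoms and weights attains $\Phi P$ for every tuple of degree at most two with $\sum_jP_j(0)=0$.

Next suppose that $\sum_{i=0}^sw_ie^{q_{i,\epsilon}}=1+\epsilon P+o(\epsilon)$, with fixed weights $w_i$ and $q_{i,\epsilon}\to0$. Replacing an atom $\pi e^q$ of cell $j$ by $\pi e^q\sum_iw_ie^{q_{i,\epsilon}}$ uses $s$ spare atoms and adds $\pi\Phi_jP$ to the limit. In this way we can add any positive multiple of the following polynomials.

- **(M1)** With $s$ spare atoms: $\sum_{l\le s}h_l^2$, where $\deg h_l\le2$ and $h_l(0)=0$. Take equal weights and $q_i=\sqrt{2\epsilon}\sum_le_{il}h_l$, where the vectors $e_{\cdot l}$ are centered and orthonormal for these weights.
- **(M2)** With one spare atom: $t_1R-\tau t_1^4$, where $R\in\mathcal Q$ and $\tau>0$. Take equal weights and $q_\pm=\pm(\sigma t_1+\epsilon R/\sigma)-\sigma^2t_1^2/2$, with $\sigma^4=12\tau\epsilon$.
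- **(M3)** With $m-1$ spare atoms: $-u^{2m}$, for a linear form $u$. As in [7], take $q_i=\sigma x_iu-\sigma^2u^2/2$ for the $m$-point Gauss–Hermite rule $(x_i,w_i)$. The sum is $1-\frac{m!}{(2m)!}(\sigma u)^{2m}+O(\sigma^{2m+1})$.
- **(M4)** With two spare atoms: $\pm t_1^5$. Proceed as in (M3) with the quadrature rule on the roots of $\mathrm{He}_3+\mathrm{He}_2$. It has positive weights and is exact up to degree four but not five. The sign is set by that of $\sigma$.

We choose $\beta_k$ so that all these splits respect the weight floor.

**Scales.** In Appendices A.1 and A.2 put
$$\delta=D^{-c_1},\qquad K=\delta^{-c_2},\qquad\Delta=\delta^{1/3}D.$$
We write $a\lesssim b$ or $a=O_K(b)$ for $|a|\le K^{O(1)}b$. All exponents $O(1)$ are absolute and do not depend on $c_1,c_2$. Fix $c_2$ so small that every factor $K^{O(1)}$ below is at most $\delta^{-1/100}$. Fix $c_1$ so small that every factor $\delta^{-O(1)}$ is at most $D^{1/4}$. For $C$ large, (1) then ensures that $k\kappa/\pi_{\min}\le K$ and that $D$ exceeds any required absolute constant.

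In statements about tangent sequences, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with the model fixed.

### A.1 Proof of Theorem 1

**Step 1 - A normal form for tangent vectors.** Let $\mathcal R_s$ be the closure of the set of polynomials $[\sum_{i\le5k}\gamma_ie^{\alpha_i}]_s$. Here $\gamma_i\in\mathbb R$, and each $\alpha_i$ is a linear form plus a quadratic form of rank at most $4k^2$.

For $0\le p\le r$, let $\mathcal S_p$ be the set of $v$ with $\|v\|\le1$ of the form
$$v=\sum_{j=1}^{k_0}\Phi_j(g_j+R_j)+\sum_{l=1}^r\Phi_{j(l)}(f_lE_l)+\sum_{l=1}^p\lambda_l\Phi_{j(l)}(E_l^2),\tag{3}$$
where $g_j\in\mathcal R_{2k}$, $f_l\in\mathcal R_{2k-2}$, $R_j,E_l\in\mathcal Q$ and $\lambda_l\ge0$ all have size $\lesssim1$.

**Lemma 2.** *Let a tangent sequence have limit $v$ with $\|v\|\le1$. Then $v\in\mathcal S_r$. If $\mathcal E(G_n)/\sqrt{\epsilon_n}$ tends to $0$ or to $\infty$, then $v\in\mathcal S_{r-1}$.*

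*Proof.* We pass to subsequences freely, so that the cells are constant and the weights converge. Fix a cell $j$ with $m$ atoms and drop the index $n$. We have $\|P_j(G)\|\le2\kappa\epsilon$ eventually.

Let $U_0$ be the span of the $\mu_i$, and let $U=U_0+\sum_iS_iU_0$. Then $\dim U\le2k^2$. Let $\Pi_0$ and $\Pi$ project onto $U_0^\perp$ and $U^\perp$. Write $q_i=\alpha_i+\widetilde Q_i$, where $\widetilde Q_i(t)=q_i(\Pi_0t)$. Then $\widetilde Q_i\in\mathcal Q$, and $\alpha_i$ depends only on the projection of $t$ onto $U$.

The quadratic and quartic parts of $P_j(G)(\Pi_0t)$ are $\sum_i\pi_i\widetilde Q_i$ and $\frac12\sum_i\pi_i\widetilde Q_i^2$. Define
$$\epsilon R=\sum_i\pi_i\widetilde Q_i,\qquad Q_i=\widetilde Q_i-\epsilon R\Big/\sum_{i'}\pi_{i'}.$$
By (F1) and (2), $\|R\|\lesssim1$ and $\sum_i\pi_i\|Q_i\|^2\lesssim\epsilon$. Also $\sum_i\pi_iQ_i=0$. Since $\alpha_i\to0$,
$$P_j(G)=\epsilon R+\Big[\sum_i\pi_ie^{\alpha_i}(1+Q_i)\Big]_{2k}-\pi_j^0+\frac12\sum_i\pi_iQ_i^2+o(\epsilon).\tag{4}$$

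Split $Q_i=Q_i'+Q_i''$ with $Q_i''(t)=Q_i(\Pi t)$. By a singular value decomposition, there are orthonormal quadratic forms $E_1,\dots,E_{m-1}$ in $\Pi t$ such that
$$Q_i''=\sum_lc_{il}E_l,\qquad\sum_i\pi_ic_{il}=0,\qquad\frac12\sum_i\pi_ic_{il}c_{il'}=\epsilon\lambda_l\mathbf 1_{\{l=l'\}},$$
with $0\le\lambda_l\lesssim1$. Put $h_l=\epsilon^{-1}[\sum_i\pi_ic_{il}e^{\alpha_i}]_{2k-2}$.

Each $Q_i'$ has degree at most one in $\Pi t$. So the part of the bracket in (4) of degree two in $\Pi t$ is $\epsilon\sum_lh_lE_l$. By (4) its norm is $\lesssim\epsilon$, and (F1) gives $\sum_l\|h_l\|^2\lesssim1$. Now set
$$f_l=h_l+\frac1\epsilon\sum_i\pi_ic_{il}Q_i',\qquad g=\frac1\epsilon\Big(\Big[\sum_i\pi_ie^{\alpha_i}(1+Q_i')\Big]_{2k}-\pi_j^0+\frac12\sum_i\pi_iQ_i'^2\Big).$$
Then (4) reads
$$P_j(G)/\epsilon=g+R+\sum_l(f_lE_l+\lambda_lE_l^2)+o(1).$$
Cauchy–Schwarz gives $\|f_l\|\lesssim1$. The last display and (F2) then give $\|g\|\lesssim1$.

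The polynomials $\alpha_i$ and $Q_i'$ vanish on $U^\perp$. Their linear combinations therefore have quadratic parts of rank at most $4k^2$. Writing $e^{\alpha_i}Q_i'$, $Q_i'$ and $Q_i'^2$ as limits of finite differences of exponentials shows that $g\in\mathcal R_{2k}$ and $f_l\in\mathcal R_{2k-2}$. Taking limits in all cells gives $v\in\mathcal S_r$, because $\sum_j(|\mathcal A_j|-1)\le r$.

If $\mathcal E(G)=o(\sqrt\epsilon)$, then every $\lambda_l$ tends to zero, so $v\in\mathcal S_0$.

Suppose that $\mathcal E(G)/\sqrt\epsilon\to\infty$. In a cell where $\sigma=\max_i\|\mu_i\|$ is $O(\sqrt\epsilon)$, the quartic part of $P_j(G)$ is $\frac18\sum_i\pi_i(t^\top S_it)^2+O(\epsilon)$. Hence $S_i=O(\sqrt\epsilon)$ there too. So in some cell $\sigma/\sqrt\epsilon\to\infty$.

In that cell, the linear parts of $P_j(G)$ and $h_l$ give
$$\sum_i\pi_i\mu_i=O(\epsilon),\qquad\sum_i\pi_ic_{il}\mu_i=O(\epsilon).$$
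Let $\bar\mu\in\mathbb R^m$ be a nonzero limit of one coordinate of $(\mu_i/\sigma)_i$, and let $\bar c_l=\lim(c_{il}/\sqrt\epsilon)_i$. For the limiting weights, the $m+1$ vectors $\mathbf 1,\bar\mu,\bar c_1,\dots,\bar c_{m-1}$ are mutually orthogonal in $\mathbb R^m$. Some $\bar c_l$ must vanish, so the corresponding $\lambda_l$ tends to zero. Thus $v\in\mathcal S_{r-1}$. ∎

**Step 2 - Geometry of generic squares.** Call a subset of the unit ball of $\mathcal Q$ *thin* if it has a *dictionary*. This means a set $\mathcal D$ of unit vectors with $\log|\mathcal D|\le\delta^{-O(1)}D\log D$, such that each $Q$ in the subset satisfies $\langle Q,e\rangle\ge\delta^{O(1)}$ for some $e\in\mathcal D$.

A union of $\exp(\delta^{-O(1)}D\log D)$ thin sets, with uniform exponents, is thin. A uniformly random unit vector lies in a given thin set with probability at most $|\mathcal D|\exp(-N\delta^{O(1)})\le e^{-D}$.

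**Lemma 3.** *Let $\delta^{O(1)}\le\eta\le1$. Each of the following conditions on $Q=t^\top St$ defines a thin subset of the unit ball:*

*(i) $\|S\|_{\rm op}>\eta$;*

*(ii) $\|\Lambda Q\|>\eta$, for a fixed linear map with $\|\Lambda\|_{\rm op}\le\delta^{-O(1)}$ and $\|\Lambda\|_F^2\le\delta^{-O(1)}D$;*

*(iii) $\|\Pi_L\Phi_j(Q^2)\|>\eta$, for a fixed subspace $L\subset\mathcal H$ with $\dim L\le3kN$.*

*Proof.* For (i), use $\pm(u^\top t)^2/\sqrt2$, with $u$ in a $1/4$-net of the unit sphere of $\mathbb R^D$.

For (ii), let $V$ be spanned by the right singular vectors of $\Lambda$ with singular value above $\eta/2$. Then $\dim V\le\delta^{-O(1)}D$, and the condition forces $\|\Pi_VQ\|\ge\eta/(2\|\Lambda\|_{\rm op})$. Use a $1/2$-net of the unit sphere of $V$.

For (iii), define a linear map $\Psi$ from the symmetric operators on $\mathcal Q$, with the Frobenius norm, to $L$ by $\Psi(Q\otimes Q)=\Pi_L\Phi_j(Q^2)/\sqrt{6K}$. By (F2) and $\phi_j/p_0\le K$, it has norm at most one. Put $\eta'=\eta/(5\sqrt{6K})$.

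Let $A_a$ be the images under $\Psi^*$ of an orthonormal basis of $L$. Then $\operatorname{tr}\sum_aA_a^2\le3kN$. The eigenvectors of $\sum_aA_a^2$ with eigenvalue above $D$ therefore span a space $V$ of dimension at most $3kD$. With $\Pi=I-\Pi_V$, we have $\|\sum_a(\Pi A_a\Pi)^2\|_{\rm op}\le D$. For independent standard Gaussians $\gamma_a$, the matrix Gaussian series bound [18, Chapter 4] gives
$$\mathbb E\Big\|\sum_a\gamma_a\Pi A_a\Pi\Big\|_{\rm op}\le\sqrt{2D\log(2N)}.$$
This bounds the Gaussian width of $\{\Psi(\Pi Q\otimes\Pi Q):\|Q\|\le1\}$. By Sudakov's minoration, that set has an $\eta'$-net of log-cardinality $O(\eta'^{-2}D\log D)$.

Suppose that $\|\Psi(Q\otimes Q)\|>5\eta'$. Then either $\|\Pi_VQ\|>\eta'$ or $\|\Psi(\Pi Q\otimes\Pi Q)\|>3\eta'$. In the second case some normalized net point $u$ satisfies $\langle u,\Psi(\Pi Q\otimes\Pi Q)\rangle>\eta'$, and hence $\|(\Psi^*u)\Pi Q\|>\eta'$. Since $\|\Psi^*u\|_F\le1$, part (ii) applies to each alternative. Take the union over $u$. ∎

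We also need to compare two whitenings. Write $\xi_{j'}=A\xi_j+\zeta$, where $A$ is lower triangular with positive diagonal. Then
$$\|A-I\|_F^2+\|\zeta\|^2\le2\,\mathrm{KL}(\phi_j\|\phi_{j'})\le20\varrho_{jj'}^{-5}.\tag{5}$$
Indeed, $2\,\mathrm{KL}=\|A\|_F^2-D-2\sum_a\log A_{aa}+\|\zeta\|^2$. The first inequality follows from $x^2-1-2\log x\ge(x-1)^2$.

For the second, work in an eigenbasis of $AA^\top$, with eigenvalues $s_a$. Then
$$\varrho_{jj'}^{-4}=\prod_a\Big(1+\frac{(s_a-1)^2}{4s_a}\Big)\cdot\exp\Big(\sum_a\frac{\zeta_a^2}{1+s_a}\Big).\tag{6}$$
So $\sum_a(s_a-1-\log s_a)\le\sum_a(s_a-1)^2/s_a\le4\varrho_{jj'}^{-4}$. Also $1+s_a\le4\varrho_{jj'}^{-4}$, which gives $\|\zeta\|^2\le16\varrho_{jj'}^{-5}$. This proves (5).

Put $\omega_{jj'}=\int\phi_j\phi_{j'}/p_0$. This matrix is positive semidefinite, its entries lie in $[0,K]$, and $\omega_{jj}\ge1$.

**Lemma 4.** *For all $j,j'$, and all $Q,Q'$ in the unit ball outside one thin set,*
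$$\langle\Phi_j(Q^2),\Phi_{j'}(Q'^2)\rangle=2\omega_{jj'}\langle Q,Q'\rangle^2+O_K(\delta).$$

*Proof.* It suffices to treat one pair $j,j'$. Let $\psi=\phi_{j'}/p_0$. The left side equals
$$\int\mathsf H(Q^2)(\xi_j)\,\mathsf H(Q'^2)(\xi_{j'})\,\psi\phi_j,\qquad\text{and}\qquad\psi\phi_j\le K\min(\phi_j,\phi_{j'}).$$
Thus $\omega_{jj'}\le K\varrho_{jj'}$. By Hölder's inequality and (F3), the left side is $\lesssim\omega_{jj'}^{1/2}$. This settles the case $\varrho_{jj'}\le\delta^2$.

Otherwise (5) gives $\|A-I\|_F+\|\zeta\|\le\delta^{-O(1)}$. View $\psi$ as a function of $\xi_j$, and let $\mathsf H\psi_a$ be its Hermite component of degree $a$. The map $Q\mapsto Q(\partial)\psi_a$ has squared Frobenius norm $\binom a2\|\psi_a\|^2\le\binom a2K^2$.

Let $\eta$ be a high fixed power of $\delta$. Discard each $Q$ for which one of
$$\|S\|_{\rm op},\qquad|\operatorname{tr}S(AA^\top+\zeta\zeta^\top-I)|,\qquad\|Q(\partial)\psi_4\|,\qquad\|Q(\partial)\psi_8\|$$
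exceeds $\eta$. By Lemma 3, the discarded set is thin.

The Hermite product formula reads $\mathsf HQ\cdot\mathsf Hf=\mathsf H(Qf+\nabla Q\cdot\nabla f+Q(\partial)f)$. Apply it to a product $f=Q_1\cdots Q_a$ with $a\le3$, all forms being retained. Terms containing a factor $t^\top SS_it$ or $t^\top S_iSS_{i'}t$ have norm $O(\eta)$. Hence, in each fixed $L^q$,
$$\mathsf HQ\cdot\mathsf H(Q_1\cdots Q_a)=\mathsf H\Big(QQ_1\cdots Q_a+\sum_i\langle Q,Q_i\rangle\prod_{i'\ne i}Q_{i'}\Big)+O(\eta).$$
Applying this repeatedly gives
$$\mathsf H(Q^2)=(\mathsf HQ)^2-\|Q\|^2+O(\eta),\tag{7}$$
$$\mathsf H(Q^2)\,\mathsf H(Q'^2)=\mathsf H\big(Q^2Q'^2+4\langle Q,Q'\rangle QQ'\big)+2\langle Q,Q'\rangle^2+O(\eta).\tag{8}$$

Next, $\mathsf HQ'(\xi_{j'})-\mathsf HQ'(\xi_j)$ equals
$$\mathsf H\big(t^\top(A^\top S'A-S')t\big)(\xi_j)+2\zeta^\top S'A\xi_j+\operatorname{tr}S'(AA^\top+\zeta\zeta^\top-I).$$
Its norm in each fixed $L^q(\phi_j)$ is at most $\eta\delta^{-O(1)}$. Use (7) under both $\phi_j$ and $\phi_{j'}$. It follows that replacing $\xi_{j'}$ by $\xi_j$ changes our integral by at most $\eta\delta^{-O(1)}$.

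Now integrate (8) against $\psi\phi_j$. The constant term gives $2\omega_{jj'}\langle Q,Q'\rangle^2$. By (F1), the other two terms are bounded multiples of $\langle Q(\partial)\psi_8,QQ'^2\rangle$ and $\langle Q(\partial)\psi_4,Q'\rangle$, and both are $O(\eta)$. The exponents in these errors do not depend on $\eta$, so we can choose $\eta$ to make the total error at most $\delta$. ∎

**Step 3 - Upper bound on the Gaussian width.** For use in Theorem 2, we allow the variance to be doubled on a subspace. Let $J\subset\mathcal H$ satisfy $J\perp L_0$ and $\dim J\le N$. Put $\Sigma_J=I+(\sqrt2-1)\Pi_J$.

**Lemma 5.** *For $0\le p\le r$,*
$$\mathbb E\sup_{v\in\mathcal S_p}\langle\Sigma_JZ,v\rangle\le\sqrt{kN+\min(pN+\dim J,\ rN)}+O_K(\Delta).$$

*Proof. (a) Fixing the low-rank data.* The cone $\mathcal R_s$, $s\le2k$, is the closure of the image of a polynomial map of degree $O(k)$ in $O(k^3D)$ parameters. By [19], the half-spaces $\{z:\langle z,f\rangle>0\}$, with $f$ in that image, have VC dimension $O(k^3D\log k)$.

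By [20], a class of VC dimension $V$ has $\gamma$-nets of log-cardinality $O(V\log(2/\gamma))$ in $L^1$ of any probability measure. Under the Gaussian measure, the distance between two of our half-spaces is the angle between their normals divided by $\pi$. Hence the unit ball of $\mathcal R_s$ has $\gamma$-nets of log-cardinality $\lesssim D\log(2/\gamma)$.

Take $\gamma=(\dim\mathcal H)^{-2}$, so that $\log(1/\gamma)\lesssim\log D$. Rescale $x=(E_1,\dots,E_r,R_1,\dots,R_{k_0})$ into the unit ball of $\mathcal Q^k$. Discretize $g_j$, $f_l$, $\lambda_l$ and $x$ in (3). Up to an error $\gamma$, the set $\mathcal S_p$ is then covered by $\exp(O_K(D\log D))$ families of the form
$$v(x)=v_0+Tx+B(x,x),\qquad B(x,x')=\sum_{l\le p}\lambda_l\Phi_{j(l)}(x_lx_l').\tag{9}$$
Here $T$ is linear, and $\|v_0\|,\|T\|_{\rm op},\lambda_l\lesssim1$. The last $k_0$ blocks of $x$ parametrize $L_0$. The variable $x$ ranges over a finite set of log-cardinality $\lesssim N\log D$, on which $\|x\|\le1$ and $\|v(x)\|\le1+\gamma$. By (G1), it suffices to treat one family.

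*(b) Recentering.* For a center $x^0$, write $x=x^0+y$ and
$$v(x)=\mathsf a(y)+B(y,y),\qquad\mathsf a(y)=v(x^0)+Ty+2B(x^0,y).$$
Let $L(x^0)$ be the span of $J$ and the range of the affine map $\mathsf a$. Its dimension is at most $3kN$. Call $y$ *good* if each $y_l$, $l\le p$, avoids the thin set of Lemma 4 and those of Lemma 3(iii) for $L(x^0)$, with $\eta=\delta$.

Given $x$, start from $x^0=0$. If $y=x-x^0$ is not good, some $y_l$ has inner product at least $\eta_0=\delta^{O(1)}$ with an element $e$ of a dictionary determined by $x^0$. Add $\eta_0e$ to $x^0_l$. This lowers $\|y\|^2$ by at least $\eta_0^2$, so the procedure stops within $\eta_0^{-2}$ steps.

There are at most $\exp(\delta^{-O(1)}D\log D)$ possible final centers, each of norm at most $2$. Partition the family according to the final center, and according to the Gram matrix $(\langle y_l,y_{l'}\rangle)_{l,l'\le p}$ rounded to precision $\delta$. By (G1), at a cost below $\Delta$, it suffices to treat one piece.

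*(c) Linearizing.* Let $\mathsf G$ be the Gram matrix of one member of the piece. Put $\Omega_{ll'}=2\lambda_l\lambda_{l'}\omega_{j(l)j(l')}$. The entrywise product $\Omega\circ\mathsf G$ is positive semidefinite by Schur's product theorem. Let $\Xi$ be its square root, acting on $(y_1,\dots,y_p)\in\mathcal Q^p$.

For $y,y'$ in the piece, put $\mathsf O_{ll'}=\langle y_l,y'_{l'}\rangle$. By Lemma 4, the bound $\Omega_{ll'}\ge0$ and the inequality $a^2-b^2\le2a(a-b)$,
$$\begin{aligned}\|B(y,y)-B(y',y')\|^2&=2\sum_{l,l'}\Omega_{ll'}(\mathsf G_{ll'}^2-\mathsf O_{ll'}^2)+O_K(\delta)\\&\le4\sum_{l,l'}\Omega_{ll'}\mathsf G_{ll'}(\mathsf G_{ll'}-\mathsf O_{ll'})+O_K(\delta)\\&=2\|\Xi y-\Xi y'\|^2+O_K(\delta).\end{aligned}$$
Likewise $\|B(y,y)\|^2=\|\Xi y\|^2+O_K(\delta)$.

Goodness gives $\|\Pi_{L(x^0)}B(y,y)\|\lesssim\delta$. Therefore
$$\|\mathsf a(y)\|^2+\|\Xi y\|^2\le1+O_K(\delta).\tag{10}$$
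For the same reason, the squared increments of $\langle\Sigma_JZ,v(x)\rangle$ exceed those of
$$Y_y=\langle\Sigma_JZ,\mathsf a(y)\rangle+\sqrt2\langle Z',\Xi y\rangle$$
by at most $O_K(\delta)$. Here $Z'$ is an independent standard Gaussian vector in $\mathcal Q^p$. By (G2), we may pass to $Y$ at a cost $O_K(\sqrt{\delta N\log D})\le\Delta$.

*(d) Counting dimensions.* The vectors $(\mathsf a(y),\Xi y)$, $y\in\mathcal Q^k$, span a space $V$ with $\dim V\le kN+1$ that contains $L_0\times\{0\}$. By (10),
$$\max_yY_y\le(1+O_K(\delta))\,\|\Pi_V(\Sigma_JZ,\sqrt2Z')\|.$$
The vector $(\Sigma_JZ,\sqrt2Z')$ has covariance $I+\Pi'$, where $\Pi'$ projects onto $J\times\mathcal Q^p$. So the last norm has second moment $\dim V+\operatorname{tr}(\Pi_V\Pi')$.

This trace is at most $\operatorname{rank}\Pi'=pN+\dim J$. It is also at most $\dim V-k_0N\le rN+1$, because $\Pi'$ vanishes on $L_0\times\{0\}$. ∎

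**Step 4 - Lower bound for fast splits.**

**Lemma 6.** *Let $1\le s\le K$, and let $L\subset\mathcal H$ have dimension at most $3kN$. There is a set $\mathcal Y$ of orthonormal $s$-tuples in $\mathcal Q$, whose members avoid the thin set of Lemma 4, such that $\mathsf b(y)=\Phi_1(\sum_ly_l^2)/\sqrt{2s\omega_{11}}$ satisfies*
$$\|\mathsf b(y)\|^2=1+O_K(\delta),\qquad\|\Pi_L\mathsf b(y)\|\lesssim\delta,\qquad\mathbb E\sup_{y\in\mathcal Y}\langle Z,\mathsf b(y)\rangle\ge\sqrt{2sN}-O_K(\Delta).$$

*Proof.* Let $\mathcal Y$ consist of the orthonormal tuples that avoid the thin sets of Lemma 4 and Lemma 3(iii), with $\eta=\delta$. The first two claims follow.

Let $W$ be a symmetric $N\times N$ matrix with independent centered Gaussian entries, of variance $1$ on the diagonal and $1/2$ above it. By Lemma 4, the process $\langle Z,\mathsf b(y)\rangle$ has the same covariance as $Y_y=s^{-1/2}\sum_l\langle y_l,Wy_l\rangle$, up to $O_K(\delta)$. Apply (G2) on a fine net of log-cardinality $\lesssim N\log D$. It then suffices to prove the third claim for $Y$.

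The matrix $W$ has the same eigenvalue law as a tridiagonal matrix with centered diagonal and off-diagonal entries $\chi_{N-i}/\sqrt2$ [21]. Test that matrix on the normalized indicators of the first $s$ consecutive blocks of length $D$. Since $\mathbb E\chi_a\ge\sqrt{a-1}$, the expected sum of the top $s$ eigenvalues is at least
$$s(1-1/D)\sqrt{2(N-sD-1)}=s\sqrt{2N}-O_K(1).$$
The eigenvectors of $W$ are Haar distributed and independent of the eigenvalues. So the top $s$ eigenvectors form a member of $\mathcal Y$, except with probability $\lesssim e^{-D}$. On the exceptional event, the supremum of $Y$ loses at most $2\sqrt s\|W\|_{\rm op}$, which is negligible in expectation. ∎

**Step 5 - Conclusion.** Apply Lemma 6 with $s=r$ and $L=L_0$. For unit vectors $u_0\in L_0$ and $y\in\mathcal Y$, the vector $\sqrt{k_0}\,u_0+\sqrt{2r}\,\mathsf b(y)$ is attainable by (M1). Its squared norm is $k_0+2r+O_K(\delta)$, and $k_0+2r=k+r$. Maximizing over $u_0$ and $y$ gives
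$$\mathbb E\,w_Z(\mathcal T^a)\ge\sqrt{(k+r)N}-O_K(\Delta).\tag{11}$$

Let $\mathcal C$ be the cone of limits of tangent sequences along which $\mathcal E(G_n)/\sqrt{\epsilon_n}$ tends to $0$ or $\infty$. Lemmas 2 and 5, with $J=\{0\}$, give
$$\mathbb E\,w_Z(\mathcal C)\le\sqrt{(k+r-1)N}+O_K(\Delta),\qquad\mathbb E\,w_Z(\mathcal T)\le\sqrt{(k+r)N}+O_K(\Delta).\tag{12}$$
The two square roots differ by at least $D/(4\sqrt k)$. Hence $w_Z(\mathcal T^a)-w_Z(\mathcal C)$ has mean at least $D/(5\sqrt k)$. It is a $2$-Lipschitz function of $Z$, so it is nonpositive with probability at most $\exp(-D^2/(200k))$. Proposition 2(b) proves the first assertion.

By (11), (12) and concentration, both $w_Z(\mathcal T^a)$ and $w_Z(\mathcal T)$ equal $\sqrt{(k+r)N}+O_K(\Delta)$ with probability at least $1-2e^{-D}$. Since $k+r=2k-k_0$, Proposition 2(c) proves the second assertion. ∎

### A.2 Proof of Theorem 2

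**Step 1 - A sign constraint.** Let $\mathcal C$ be the cone of limits of tangent sequences with $\mathcal E(G_n)=o(\epsilon_n^{1/4})$. For a linear form $h$ and $Q\in\mathcal Q$, the quartic part of $e^{h+Q}$ is $\frac12(Q+h^2/2)^2-h^4/12$. So the coefficient of $t_1^4$ in $P_1$ is nonnegative whenever $\Phi P\in\mathcal C$.

Define $u\in\mathcal H$ by letting $\langle u,\Phi P\rangle$ be minus that coefficient. Then $\|u\|\le\kappa$, and $\langle u,v\rangle\le0$ on $\mathcal C$. By Proposition 2(b), we must bound from below the probability that $Z$ lies in
$$\mathcal W=\{z:w_z(\mathcal C)<w_z(\mathcal T^a)\}.$$

**Step 2 - Change of measure.** Let $J$ be the orthogonal complement of $L_0$ in $L_0+\Phi_1(t_1\mathcal Q)$, so that $\dim J=N$. Put $e_*=-\Phi_1(t_1^4)$. Then $u\perp L_0+J$ and $\langle u,e_*\rangle=1$. With $\tau=\delta^{1/10}$, let
$$\widetilde Z=\Sigma_JZ+\tau\sqrt N\,u.$$
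By the sign constraint and Lemmas 2 and 5,
$$\mathbb E\,w_{\widetilde Z}(\mathcal C)\le\sqrt{(k+r)N}+O_K(\Delta).$$

Apply Lemma 6 with $s=r-1$ and $L=L_0+J+\operatorname{span}(e_*,u)$. Consider
$$v=\sqrt{k_0}\,u_0+\sqrt2\,u_1+\sqrt{2(r-1)}\,\mathsf b(y)+\tau^2e_*,$$
where $u_0\in L_0\cap e_*^\perp$ and $u_1\in J\cap e_*^\perp$ are unit vectors. The third term is omitted if $r=1$. By (M1) and (M2), $v$ is attainable. Also $\|v\|^2\le k+r+O_K(\tau^4)$, and $\tau^4D\le\Delta$.

Maximizing over $u_0$, $u_1$ and $y$ gives $\mathbb E\sup\langle\widetilde Z,v\rangle\ge(k+r+\tau^3)\sqrt N-O_K(\Delta)$. Hence
$$\mathbb E\big[w_{\widetilde Z}(\mathcal T^a)-w_{\widetilde Z}(\mathcal C)\big]\ge\tau^3\sqrt{N/(k+r)}-O_K(\Delta)\ge\Delta.$$
By concentration, $\mathbb P(\widetilde Z\in\mathcal W)\ge1-e^{-D}$. The data processing inequality gives
$$\mathbb P(\widetilde Z\in\mathcal W)\log\frac1{\mathbb P(Z\in\mathcal W)}\le\mathrm{KL}(\widetilde Z\|Z)+\log2=\frac N2\big(1-\log2+\tau^2\|u\|^2\big)+\log2 .$$
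Since $N/2=d^2/4+O(d)$, the first assertion follows.

**Step 3 - Upper bound for one redundant expert.** Let $r=1$, and now let $\mathcal C$ be the cone in (12). Its unit ball lies in $\mathcal S_0$. By (9), $\mathcal S_0$ is within $(\dim\mathcal H)^{-2}$ of a union of $\exp(O_K(D\log D))$ subspaces $V\supset L_0$, each with $\dim V\le\dim L_0+N+1$.

Except with probability $e^{-N}$ we have $\|Z\|\le\dim\mathcal H$, and then
$$w_Z(\mathcal C)^2\le\|\Pi_{L_0}Z\|^2+\max_V\|\Pi_{V\cap L_0^\perp}Z\|^2+3.$$

Next apply Lemma 6 with $s=\lfloor K\rfloor$ and $L=L_0$. By concentration, except with probability $e^{-N}$, some $y\in\mathcal Y$ satisfies
$$\langle Z,\Pi_{L_0^\perp}\mathsf b(y)\rangle\ge\sqrt{2sN}-3\sqrt N.$$
One of its members $y_l$ then satisfies
$$\big\langle Z,\Pi_{L_0^\perp}\Phi_1(y_l^2)\big\rangle\big/\sqrt{2\omega_{11}}\ge\sqrt{2N}-3\sqrt{N/s}.$$
The cone $L_0+\mathbb R_+\Phi_1(y_l^2)$ is attainable with one spare atom, and $\|\Phi_1(y_l^2)\|^2=2\omega_{11}+O_K(\delta)$. Therefore
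$$w_Z(\mathcal T^a)^2\ge\|\Pi_{L_0}Z\|^2+2N-O(N/\sqrt s).$$

Use $\mathbb P(\chi^2_{N+1}\ge x)\le2^{(N+1)/2}e^{-x/4}$ and a union bound over $V$. This gives
$$\mathbb P\big(w_Z(\mathcal C)\ge w_Z(\mathcal T^a)\big)\le2e^{-N}+(2/e)^{N/2}\exp\big(O(N/\sqrt s)+O_K(D\log D)\big).$$
Since $K$ is a fixed positive power of $D$, Proposition 2(b) completes the proof. ∎

### A.3 Proof of Theorem 3

**Part (a).** Let $\mathcal C$ be the cone of limits of tangent sequences along which
$$\min\Big\{\max_{i\in\mathcal A_1}\|c_i-c_1^0\|^{2m},\ \max_{i\in\mathcal A_1}\|a_i-a_1^0\|^m\Big\}=o(\epsilon_n).$$
It is closed, by a diagonal argument. Put $u(t)=t_1+t_D$ and $v^*=-\Phi_1(u^{2m})$. By (M3), $v^*$ is attainable. We claim that $v^*\notin\mathcal C$.

Take any tangent sequence with limit $v^*$, and write $\rho=\rho_1(G_n)$. The part of $P_1(G_n)$ of degree $2m$ shows that $\epsilon_n=O(\rho^{2m})$. Since $|\mathcal A_1|\le m$, Proposition 2(a) gives $\rho^{2m}=O(\epsilon_n)$. Along a subsequence, the weights converge and $(\mu_i/\rho,S_i/\rho^2)\to(\bar\mu_i,\bar S_i)$. The corresponding polynomials $\bar q_i$ satisfy
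$$\Big[\sum_i\pi_i(e^{\bar q_i}-1)\Big]_{2m}=-\lambda u^{2m}\qquad\text{for some }\lambda>0 .$$

Apply Lemma 1 on each line through the origin in $\{u=0\}$. It gives $\bar\mu_i^\top t=x_iu(t)$ for some scalars $x_i$. If all $x_i$ vanished, the quartic part $\frac12\sum_i\pi_i\bar q_i^2$ would be nonpositive. All $\bar q_i$ would then vanish, contradicting $\lambda>0$. The quadratic part now gives
$$\sum_i\pi_i(\bar S_i)_{1D}=-\sum_i\pi_ix_i^2\ne0.$$

The first $d$ coordinates of $\xi_1$ are an invertible affine function of $x$. The last is $(y-a_1^{0\top}x-b_1^0)/\sqrt{\nu_1^0}$. In block notation, $c_i-c_1^0$ and $a_i-a_1^0$ are therefore fixed invertible linear images of $\mu_{i,x}$ and $(I+S_{i,xx})^{-1}S_{i,xy}$. So the largest gate error has order $\rho$ and the largest slope error has order $\rho^2$. This proves the claim.

Since $\mathcal C$ is a closed cone, $w_{v^*}(\mathcal C)<\|v^*\|=w_{v^*}(\mathcal T^a)$. The strict inequality persists on a neighborhood of $v^*$, which has positive Gaussian measure. Proposition 2(b) proves (a).

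**Part (b).** Suppose that $\mathcal E(G_n)=O(\sqrt{\epsilon_n})$ along a tangent sequence. Expand the exponentials to second order. Each limit $P_j$ is a polynomial of degree at most two, plus a sum of squares of polynomials $h$ with $\deg h\le2$ and $h(0)=0$. These $h$ form a space of dimension $N+D$, so $N+D$ squares always suffice.

Let $\mathcal C$ be the closure of the convex cone of all such $\Phi P$ with $\sum_jP_j(0)=0$. Put $e_*=\Phi_1(t_1^5)$, which lies outside $\operatorname{span}\mathcal C$. The hypothesis says that $r\ge k_0(N+D)+2$. By (M1) and (M4), the closure of $\mathcal T^a$ contains $\mathcal C+\mathbb Re_*$.

Let $\widehat v$ be the projection of $Z$ onto $\mathcal C$. It depends only on the component of $Z$ in $\operatorname{span}\mathcal C$, so $\langle Z-\widehat v,e_*\rangle\ne0$ almost surely. Moving from $\widehat v$ along $e_*$ then strictly increases $2\langle Z,v\rangle-\|v\|^2$. Thus $w_Z(\mathcal T^a)>w_Z(\mathcal C)$ almost surely. By Proposition 2(b), $\mathbb P(\mathcal E(\widehat G_n)\le Mn^{-1/4})\to0$ for every fixed $M$. ∎

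## B PROOF OF REMAINING RESULTS

### B.1 Proof of Proposition 1

Write $h_j=(\mathsf HP_j)(\xi_j)$.

**Well separated experts.** Put $\phi=\sum_j\phi_j$, so that $\phi\ge p_0$. Then
$$\|\Phi P\|^2\ge\int\frac{(\sum_j\phi_jh_j)^2}\phi=\|P\|^2-\sum_{j<j'}\int\frac{\phi_j\phi_{j'}}\phi(h_j-h_{j'})^2 .$$
By Cauchy–Schwarz and (F3), $\int\min(\phi_j,\phi_{j'})h_j^2\le9^k\bar\varrho^{1/2}\|P_j\|^2$. Hence $\|\Phi P\|^2\ge(1-2k9^k\bar\varrho^{1/2})\|P\|^2$, which proves the second assertion.

**General case.** Suppose the first assertion fails. Then there are models with fixed $k,k_0,\bar\varrho$ and arbitrary dimensions, and tuples with $\|P_1\|=\max_j\|P_j\|=1$, such that $\|\Phi P\|\to0$. Put $\psi_j=\log(\phi_j/\phi_1)$ and take expectations under $\phi_1$. We have
$$\mathbb E\Big|\sum_je^{\psi_j}h_j\Big|\le\|\Phi P\|\to0.$$
Pass to a subsequence on which each $\varrho_{1j}$ converges.

Splitting according to whether $|h_j|\le M$ gives $\mathbb E|e^{\psi_j}h_j|^{1/2}\le M^{1/2}\varrho_{1j}+M^{-1/2}$ for every $M>0$. So the terms with $\varrho_{1j}\to0$ vanish in probability, and we drop them.

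For each remaining $j\ne1$, write $\xi_j=A\xi_1+\zeta$. The quadratic polynomial $\psi_j$ has mean $-\mathrm{KL}(\phi_1\|\phi_j)$ and variance $\frac12\|A^\top A-I\|_F^2+\|A^\top\zeta\|^2$. Both are bounded, by (5). The variance is bounded away from zero, by (6) and $\varrho_{1j}\le\bar\varrho$. Since $\mathbb E|e^{\psi_j}h_j|\le1$, the variables $h_j$ are also tight.

Now evaluate all functions at $\xi_1=\xi\cos\tau+\xi'\sin\tau$, where $\xi,\xi'$ are independent standard Gaussian vectors. Then $h_j$ and $\psi_j$ become random trigonometric polynomials in $\tau$ of degree at most $2k$. Their coefficients are tight, being determined by finitely many values. A subsequential weak limit satisfies
$$h_1(\tau)+\sum_{j\ne1}e^{\psi_j(\tau)}h_j(\tau)\equiv0\quad\text{almost surely}.\tag{13}$$

By (F3), the limit has $\mathbb Eh_1(0)^2=1$. So $h_1\not\equiv0$ with positive probability. For a quadratic polynomial $f$ of Gaussian variables, $\mathbb P(|f|\le\eta\|f\|_{L^2})=O(\sqrt\eta)$ in every dimension [22]. Apply this to $\psi_j(0)-\psi_j(\pi/2)$. It shows that each limiting $\psi_j$, $j\ne1$, is almost surely nonconstant.

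Exponentials of trigonometric polynomials with pairwise nonconstant differences are linearly independent over the rational functions of $e^{\mathrm i\tau}$. Indeed, take a shortest relation, divide by one term and differentiate. Minimality would make the exponential of a nonconstant Laurent polynomial rational, which is impossible. After grouping the exponents that differ by constants, this contradicts (13). ∎

### B.2 Proof of Proposition 2

The class $\mathcal O_{k,\beta}(\Theta)$ is compact, Gaussian mixtures are identifiable, and $|\log p_G|$ has a quadratic envelope. Wald's argument gives $\widehat G_n\to G_0$ in probability. We may therefore work uniformly on a slowly shrinking neighborhood of $G_0$. Because of the weight floor, every atom is then close to a true atom.

**Part (a).** The degree-$a$ part of $P_j(G)$, $a\ge1$, is $\rho_j^a$ times its value at the normalized parameters $(\mu_i/\rho_j,S_i/\rho_j^2)$. These parameters, together with the weights, range over a compact set. By Lemma 1, applied on every line through the origin, the normalized parts of degrees $1,\dots,2|\mathcal A_j|$ never vanish together. This gives $\rho_j^{2|\mathcal A_j|}=O(\|P_j(G)\|)$. In particular, $\rho=\max_j\rho_j$ satisfies $\rho^{2k}=O(\|v\|)$, where $v=v(G)$.

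Consider the density of $\mathcal N(\tau\mu,I+\tau^2S)$ relative to $\mathcal N(0,I)$. Its Taylor coefficient of order $a$ in $\tau$ is $\mathsf H$ applied to the degree-$a$ part of $\exp(\mu^\top t+\frac12t^\top St)$. For bounded $(\mu,S)$ and small $\tau$, its derivatives up to order $4k+1$ are $O(e^{\|\xi\|^2/100})$. Expanding to order $4k$ and using $\phi_j/p_0\le1/\pi_{\min}$, we obtain
$$u_G:=p_G/p_0-1=v+v'+v''.$$
Here $v$ and $v'$ lie in fixed finite-dimensional spaces of centered functions, and $\|v'\|=O(\rho^{2k+1})=o(\|v\|)$. For a fixed envelope $\mathsf F\in L^4(p_0)$, we have $|v''|\le\rho^{4k+1}\mathsf F=o(\|v\|^2)\mathsf F$ and $|u_G|\le\|v\|\mathsf F$.

For centered $v\in\mathcal H$, put $\langle Z_n,v\rangle=n^{-1/2}\sum_iv(X_i,Y_i)$. These linear functionals converge in law to $\langle Z,\cdot\rangle$. With sums taken over the sample, the central limit theorem and the law of large numbers give, uniformly,
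$$\sum u_G=\sqrt n\langle Z_n,v\rangle+o_P(\sqrt n\|v\|+n\|v\|^2),\qquad\sum\min(u_G^2,1)=n\|v\|^2(1+o_P(1)).$$
Since $\log(1+u)\le u-\frac14\min(u^2,1)$ and $\ell_n(\widehat G_n)\ge0$, it follows that $\|v(\widehat G_n)\|=O_P(n^{-1/2})$.

**Parts (b) and (c).** Where $\sqrt n\|v(G)\|$ is bounded, $\max_i|u_G(X_i,Y_i)|=o_P(1)$. Hence, uniformly there,
$$2\ell_n(G)=2\langle Z_n,\sqrt n\,v(G)\rangle-n\|v(G)\|^2+o_P(1).$$

Along any subsequence, pass to a further subsequence on which
$$\big(Z_n,\ \widehat G_n,\ \sqrt n\,v(\widehat G_n),\ \mathbf 1\{\widehat G_n\in\mathcal B_n\},\ 2\ell_n(\widehat G_n)\big)$$
converges in law. Take an almost surely convergent representation, with limit $(Z,G_0,\widehat v,\iota,\Lambda)$. Then $\widehat v\in\mathcal T$ and $\Lambda=2\langle Z,\widehat v\rangle-\|\widehat v\|^2\le w_Z(\mathcal T)^2$.

Compare the MLE with the paths that attain a countable dense subset of $\mathcal T^a$. This gives $\Lambda\ge w_Z(\mathcal T^a)^2$ almost surely, which proves (c).

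On $\{\iota=1\}$ we have $\widehat v\in\mathcal C$. Therefore $w_Z(\mathcal C)^2\ge\Lambda\ge w_Z(\mathcal T^a)^2$ on that event, which proves (b). ∎
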